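\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Acl}{A_{\mathrm{cl}}}

\begin{document}

\title{A Telescoping Proof of Quantized Self-triggered Stabilization
for Discrete-time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wakaiki's theorem on the exponential convergence of
discrete-time linear systems under self-triggered sampling and finite-level
state quantization. The hypotheses are the original ones: the nominal
closed-loop matrix is Schur stable, a bound on the initial state is
available, and the triggering threshold lies in an explicit interval. The
control scheme and the decay rate are also unchanged. We read the update
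rule of the quantization range as a scalar linear recursion, against which
the variation-of-constants formula telescopes. This removes the auxiliary
norm and the separate estimate between sampling times from the original
proof. It also shows that the overshoot constant can be taken to be that of
the nominal loop.
\end{abstract}

\begin{IEEEkeywords}
Comparison systems, dynamic quantization, self-triggered control.
\end{IEEEkeywords}

\section{Introduction}
This note concerns the stability of a feedback loop in which both the input
and the next sampling time are computed from a quantized state. Wakaiki
\cite[Theorem~3.4]{Wakaiki2023} gave a design for discrete-time linear plants
and a sufficient condition for its exponential convergence at an explicit
rate. Our purpose is to prove that theorem, rate included, with fewer tools.

The design joins two techniques. Zooming quantizers
\cite{Brockett2000,Liberzon2003} achieve convergence with finitely many levels
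by shrinking their range, and the main task in their analysis is to show that
the state stays within this range. Self-triggering mechanisms
\cite{Anta2010,Mazo2010} use each measurement to decide when the next one is
taken. When the two are combined, the range must shrink correctly over
intervals whose lengths are not known in advance.

The proof in \cite{Wakaiki2023} starts from an estimate of the input error
and then takes three further steps. It first constructs a norm in which the
nominal closed-loop matrix $\Acl$ is a contraction, as in
\cite{WakaikiSano2020}, and bounds the sampled state in that norm. It then
bounds the state between samples through the open-loop dynamics. Finally, it
identifies the decay rate by a computation with first and second derivatives.

The later work on this design that is known to us also relies on
contraction. The closest is the output-feedback extension of Liu et
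al.~\cite{Liu2023}, which takes both the norm and the rate computation from
\cite{Wakaiki2023}. An analogous semi-norm is constructed for consensus in
\cite{Wakaiki2024}, and a contractive norm is a hypothesis of the nonlinear
extension \cite{Wakaiki2025}.

The proof given here keeps the input-error estimate of \cite{Wakaiki2023} and
replaces the other steps by two observations.
\begin{itemize}
\item The quantization ranges after the initial one are samples of a
sequence $z$ that obeys a first-order linear recursion. One telescoping sum
shows that $z$ bounds the maximum norm of the state at all times.
\item The decay rate of $z$ follows from the convexity of the exponential
function.
\end{itemize}

The reason for the auxiliary norm in \cite{Wakaiki2023} is as follows. If a
bound $\|\Acl^k\|\le\Gamma\gamma^k$ is applied afresh on each sampling
interval, then a factor $\Gamma$ is lost each time, and the change of norm
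prevents these factors from accumulating. We instead expand the state from
time zero, so that each term carries the factor $\Gamma$ only once.

The individual tools are classical. Expansion from time zero is used with
prescribed exponentially decaying thresholds in event-triggered consensus
\cite{Seyboth2013}, and with an induction that excludes saturation in
quantized consensus \cite{Li2011}. A bound of the same shape as $z$ is derived
for an observer error in \cite[Lemma~3.2]{Liu2023}, by means of the auxiliary
norm. The scalar inequality \eqref{eq:mean} below is a case of the power-mean
inequality \cite{Hardy1952}, and it is stated in continuous-time notation in
\cite[Lemma~4.4]{Wakaiki2025}. What we add is the observation that the
expansion telescopes for the aperiodic update rule of \cite{Wakaiki2023},
whatever the sampling times are, so that no change of norm is needed.

Section~\ref{sec:system} describes the closed loop, and
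Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:examples}
tests the bounds on two scalar systems, and Section~\ref{sec:conclusion}
closes the note.

\paragraph*{Notation}
We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$.
Throughout, $\|\cdot\|$ is the maximum norm of a vector or the induced norm
of a matrix, and $I$ is the identity matrix. Empty sums are zero, and
$\min\emptyset=\infty$. Cited statements are numbered as in the arXiv
versions.

\section{Networked control system}
\label{sec:system}
The system and the design recalled in this section are those of
\cite{Wakaiki2023}.

\subsection{Plant and controller}
The state $x(k)\in\mathbb{R}^n$ and the input $u(k)\in\mathbb{R}^m$ obey
\begin{equation}
\label{eq:system}
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k), && k\in\mathbb{N}_0,\\
u(k)&=Kq_\ell, && k_\ell\le k<k_{\ell+1}.
\end{aligned}
\end{equation}
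Here $0=k_0<k_1<\cdots$ are the sampling times, and $q_\ell$ is obtained by
quantizing $x(k_\ell)$. Put $\Acl:=A+BK$.

\begin{assumption}
\label{as:stable}
The constants $\Gamma\ge1$ and $\gamma\in(0,1)$ satisfy
$\|\Acl^k\|\le\Gamma\gamma^k$ for all $k\in\mathbb{N}_0$.
\end{assumption}

\begin{assumption}
\label{as:initial}
We have $\|x(0)\|\le E_0$ for a given $E_0>0$.
\end{assumption}

\begin{definition}
We say that \eqref{eq:system} achieves \emph{exponential convergence} if some
$\Omega\ge1$ and $\omega\in(0,1)$, neither depending on $E_0$, satisfy
$\|x(k)\|\le\Omega E_0\omega^k$ whenever $\|x(0)\|\le E_0$ and
$k\in\mathbb{N}_0$.
\end{definition}

The design parameters are the number $N\in\mathbb{N}$ of quantization levels
per coordinate, a threshold $\sigma>0$, and a maximal inter-sampling time
$\tau_{\max}\in\mathbb{N}$.

\subsection{Encoding and decoding scheme}
At time $k_\ell$ the quantizer has a range $E_\ell>0$. The interval
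$[-E_\ell,E_\ell]$ is cut into $N$ equal cells, and each coordinate of
$x(k_\ell)$ is replaced by the midpoint of any cell that contains it. Since
this is done coordinatewise, the coordinates may be distributed among the
sensors in any way. The resulting vector $q_\ell$ satisfies
\begin{equation}
\label{eq:quantizer}
\|q_\ell-x(k_\ell)\|\le\frac{E_\ell}{N}
\qquad\text{if }\|x(k_\ell)\|\le E_\ell.
\end{equation}
To have the loop defined from the outset, we set $q_\ell:=0$ if
$\|x(k_\ell)\|>E_\ell$. Under the hypotheses of Theorem~\ref{thm:main}, this
case never occurs.

Define
\begin{equation}
\label{eq:nu}
\delta:=\frac{\Gamma\|B\|}{1-\gamma},\qquad
\nu(\tau):=(1-\delta\sigma)\gamma^\tau+\delta\sigma .
\end{equation}
Note that $\nu(\tau)\ge\gamma^\tau>0$ for $\tau\ge0$. The ranges that follow
$E_0$ are given by
\begin{equation}
\label{eq:range}
\widetilde E_0:=\Gamma E_0,\qquad
E_{\ell+1}:=\widetilde E_{\ell+1}:=\nu(k_{\ell+1}-k_\ell)\widetilde E_\ell .
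\end{equation}
In particular, $E_\ell\le\widetilde E_\ell$ for all $\ell\in\mathbb{N}_0$.

\subsection{Self-triggering mechanism}
With the function
\[
g(q,E,\tau):=
\Bigg\|K\Bigg(I-A^\tau-\sum_{p=0}^{\tau-1}A^pBK\Bigg)q\Bigg\|
+\|KA^\tau\|\frac{E}{N},
\]
the next sampling time is
\begin{equation}
\label{eq:trigger}
\begin{aligned}
k_{\ell+1}&:=k_\ell+\min\{\tau_{\max},\tau_\ell\},\\
\tau_\ell&:=\min\{\tau\in\mathbb{N}:g(q_\ell,E_\ell,\tau)>\sigma E_\ell\}.
\end{aligned}
\end{equation}

\section{Quantized self-triggered stabilization}
\label{sec:proof}
We bound the input error, compare the state with a scalar sequence, and then
estimate the decay of that sequence.

\subsection{Input error}
In terms of the input error $d(k):=u(k)-Kx(k)$, the plant equation reads
\begin{equation}
\label{eq:perturbed}
x(k+1)=\Acl x(k)+Bd(k).
\end{equation}
The function $g$ was designed in \cite{Wakaiki2023} to give the following
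estimate, and we reproduce the argument.

\begin{lemma}
\label{lem:input}
Let $\|K\|/N\le\sigma$ and $\ell\in\mathbb{N}_0$. If
$\|x(k_\ell)\|\le E_\ell$, then $\|d(k)\|\le\sigma E_\ell$ for
$k_\ell\le k<k_{\ell+1}$.
\end{lemma}

\begin{IEEEproof}
Put $\tau:=k-k_\ell$. From
$x(k)=A^\tau x(k_\ell)+\sum_{p=0}^{\tau-1}A^pBKq_\ell$ we get
\[
d(k)=K\Bigg(I-A^\tau-\sum_{p=0}^{\tau-1}A^pBK\Bigg)q_\ell
+KA^\tau\big(q_\ell-x(k_\ell)\big).
\]
Hence $\|d(k)\|\le g(q_\ell,E_\ell,\tau)$ by \eqref{eq:quantizer}. The right
side is $\|K\|E_\ell/N\le\sigma E_\ell$ if $\tau=0$, and it is at most
$\sigma E_\ell$ by \eqref{eq:trigger} if $\tau\ge1$.
\end{IEEEproof}

\subsection{State bound by telescoping}
We extend the rule \eqref{eq:range} to all times by setting
\begin{equation}
\label{eq:z}
z(k):=\nu(k-k_\ell)\widetilde E_\ell,\qquad k_\ell\le k\le k_{\ell+1}.
\end{equation}
By \eqref{eq:range} and $\nu(0)=1$, adjacent intervals give the same value at
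their common endpoint, and $z(k_\ell)=\widetilde E_\ell$. Since
$\nu(\tau+1)-\gamma\nu(\tau)=(1-\gamma)\delta\sigma=\Gamma\|B\|\sigma$, we
have
\begin{equation}
\label{eq:recursion}
z(k+1)-\gamma z(k)=\Gamma\|B\|\sigma\widetilde E_\ell,
\qquad k_\ell\le k<k_{\ell+1}.
\end{equation}

\begin{lemma}
\label{lem:state}
Under Assumptions~\ref{as:stable} and \ref{as:initial}, if
$\|K\|/N\le\sigma$, then $\|x(k)\|\le z(k)$ for all $k\in\mathbb{N}_0$.
\end{lemma}

\begin{IEEEproof}
Let $k\in\mathbb{N}_0$, and suppose inductively that $\|x(j)\|\le z(j)$ for
all $j<k$. Then $\|x(k_\ell)\|\le E_\ell$ whenever $k_\ell<k$. Indeed, this is
Assumption~\ref{as:initial} for $\ell=0$, and $z(k_\ell)=E_\ell$ for
$\ell\ge1$. Lemma~\ref{lem:input}, the inequality
$E_\ell\le\widetilde E_\ell$, and \eqref{eq:recursion} now give
\[
\Gamma\|Bd(j)\|\le z(j+1)-\gamma z(j),\qquad 0\le j<k.
\]
Also, $\Gamma\|x(0)\|\le z(0)$. Solving \eqref{eq:perturbed} from time zero
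and using Assumption~\ref{as:stable}, we obtain
\begin{align*}
\|x(k)\|
&=\Bigg\|\Acl^kx(0)+\sum_{j=0}^{k-1}\Acl^{k-1-j}Bd(j)\Bigg\|\\
&\le\gamma^kz(0)+\sum_{j=0}^{k-1}\gamma^{k-1-j}\big(z(j+1)-\gamma z(j)\big).
\end{align*}
The last expression telescopes to $z(k)$.
\end{IEEEproof}

\subsection{Exponential convergence}
The next statement is \cite[Theorem~3.4]{Wakaiki2023}, supplemented by the
value of $\Omega$. When $B=0$, we read $1/\delta$ as $\infty$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:stable} and \ref{as:initial} hold, and let
\begin{equation}
\label{eq:condition}
\frac{\|K\|}{N}\le\sigma<\frac1\delta=\frac{1-\gamma}{\Gamma\|B\|}.
\end{equation}
Then the closed loop of Section~\ref{sec:system} achieves exponential
convergence with $\Omega=\Gamma$ and
\[
\omega:=\big((1-\delta\sigma)\gamma^{\tau_{\max}}
+\delta\sigma\big)^{1/\tau_{\max}}.
\]
More precisely,
\begin{equation}
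\label{eq:main}
\|x(k)\|\le z(k)\le\Gamma E_0\omega^k\qquad\forall k\in\mathbb{N}_0.
\end{equation}
\end{theorem}

Each half of \eqref{eq:condition} is responsible for the corresponding half
of \eqref{eq:main}: the lower bound on $\sigma$ keeps the state below $z$,
and the upper bound makes $z$ decay.

\begin{IEEEproof}
The first inequality in \eqref{eq:main} is Lemma~\ref{lem:state}. Since
$0\le\delta\sigma<1$, we have $\omega\in(0,1)$, and
\[
\omega^{-\tau}\nu(\tau)
=(1-\delta\sigma)(\gamma/\omega)^\tau+\delta\sigma\,\omega^{-\tau}
\]
is a nonnegative combination of exponentials, hence convex in $\tau$. It
equals $1$ at $\tau=0$ and at $\tau=\tau_{\max}$, so
\begin{equation}
\label{eq:mean}
\nu(\tau)\le\omega^\tau,\qquad 0\le\tau\le\tau_{\max}.
\end{equation}
Thus \eqref{eq:z} gives $z(k)\le\omega^{k-k_\ell}z(k_\ell)$ for
$k_\ell\le k\le k_{\ell+1}$. Applying this on successive intervals yields
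$z(k)\le\omega^kz(0)=\Gamma E_0\omega^k$.
\end{IEEEproof}

\begin{remark}
The proof in \cite{Wakaiki2023} gives $\Omega=\omega^{-\tau_{\max}}M\Gamma$,
where $M\ge1$ comes from the open-loop estimate between samples. The two
extra factors are absent from \eqref{eq:main} because Lemma~\ref{lem:state}
treats all times alike.
\end{remark}

\section{Examples}
\label{sec:examples}
Two scalar systems show that \eqref{eq:main} cannot be improved in general.
In both, $\Acl=\gamma=1/2$ and $\Gamma=1$.

First, take $A=2$, $B=1$, $K=-3/2$, $N=4$, $\sigma=3/8$, and $\tau_{\max}=1$.
Then $\delta=2$, condition \eqref{eq:condition} holds, and $\omega=7/8$. If
$x(\ell)=E_\ell$, then $q_\ell=3E_\ell/4$ and
$x(\ell+1)=7E_\ell/8=E_{\ell+1}$. For $x(0)=E_0$, both inequalities in
\eqref{eq:main} are therefore equalities at every time.

Second, take $A=0$, $B=1/2$, $K=1$, and $N=2$, with any $\sigma\in[1/2,1)$
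and any $\tau_{\max}\in\mathbb{N}$. Then $\delta=1$, and \eqref{eq:condition}
holds. Since $|q_\ell|=E_\ell/2$, we have $g(q_\ell,E_\ell,\tau)=E_\ell/4$ for
$\tau\ge1$, so every sampling interval has length $\tau_{\max}$. It follows
that
\[
|x(k_\ell+1)|=\frac{E_\ell}{4}=\frac{E_0}{4}\,\omega^{k_\ell}
\qquad\forall\ell\in\mathbb{N}_0.
\]
Hence no number smaller than $\omega$ is a valid rate for this system.

\section{Conclusion}
\label{sec:conclusion}
We have proved the stabilization theorem of \cite{Wakaiki2023} under its
original hypotheses and with its original rate. Once the input error is
bounded, the proof consists of one telescoping sum and one convexity
inequality. It uses only the maximum norm and gives the explicit constant
$\Omega=\Gamma$.

\end{document}
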